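\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,{\rm d}}
\def\qset{\mathcal Q}
\def\states{\mathcal X}
\def\uQ{\overline Q}
\def\uT{\overline T}
\def\uR{\overline R}

\begin{document}
\title{Long-term upper probabilities for imprecise continuous-time Markov chains from a rate-independent number of normal cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Long-term upper probabilities from few normal cones}
\institute{}
\maketitle

\begin{abstract}
Long-term probabilities of an imprecise continuous-time Markov chain are usually found by integrating the nonlinear Kolmogorov backward equation until its solution settles. The standard error bounds are absolute, which says little about rare events, and they require more steps as the time scales of the model move apart.

We remove both drawbacks for upper probabilities. For any polytope of rate matrices with separately specified rows on $m$ states, the long-term upper expectation of a non-negative gamble can be computed to \emph{relative} error $\varepsilon$ by solving $O(m^{10}\varepsilon^{-2}\log^4(m/\varepsilon))$ linear programs and $m$ eigenvalue problems, whatever the rates. The same number of extreme matrices, applied in succession, attains it to this accuracy. The algorithm also gives relative accuracy for upper probabilities of reaching a set by a deadline. If all the matrices are irreducible, then $m-1$ extreme matrices attain the long-term value within a factor $(5m)^m$, while for $m-2$ matrices no factor depending only on $m$ is possible. For lower probabilities, no rate-independent number of matrices achieves a constant factor, even with three states.

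\keywords{Imprecise Markov chain in continuous time \and Long-term distribution \and Normal cone \and Rare event \and Relative error.}
\end{abstract}

\section{Introduction}
In an imprecise continuous-time Markov chain the rate matrix may vary arbitrarily within a convex set $\qset$. Bounds on expectations solve a nonlinear version of the Kolmogorov backward equation \cite{skulj15,krak}, and each evaluation of its right-hand side requires linear programming. \v{S}kulj \cite{skulj20} reduced the number of evaluations by following the normal cones of $\qset$. While the solution stays in one cone, a single extreme matrix is optimal and a matrix exponential is exact. His analysis covers finite time intervals, and he closes by asking for a comprehensive method for long-term distributions.

The power network model of \cite{troffaes}, revisited in \cite{skulj20}, shows what such a method has to handle. Its rates range from about $0.2$ to $2920$. Its three failure states have long-term upper probabilities below $10^{-3}$, the absolute tolerance prescribed in \cite{skulj20}. Both features are typical of reliability models. One would therefore like a small \emph{relative} error, at a cost that does not depend on the rates.

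The earlier guarantees known to us are of a different kind. Grid methods \cite{skulj15,krak} and the higher-order schemes of Fearnley et al.\ \cite{fearnley} bound the absolute error, with a number of steps that grows with the largest rate times the horizon. Erreygers and De Bock \cite{erreygers} use ergodicity to control the error at large times, and their bounds depend on a coefficient of ergodicity. Optimizing over stationary distributions is much easier, but in general gives a different value. For discrete time this gap is discussed by Sangalli, Quaeghebeur and Krak \cite{sangalli}, who ask for efficient approximations of the limit.

Our main result, Theorem~\ref{thm-main}, gives such a method for every polytope $\qset$ with separately specified rows. It computes long-term upper expectations of non-negative gambles to relative error $\varepsilon$. The number of linear programs is polynomial in the number of states $m$ and in $1/\varepsilon$, and depends on nothing else. Ergodicity is not assumed. On a finite horizon the error is at most $\varepsilon$ times the largest upper expectation up to that horizon, which is a relative bound for time-bounded reachability. Every step uses one normal cone, and the step lengths do not depend on the gamble.

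Two facts make this possible. First, a non-negative solution of the backward equation cannot grow faster than a fixed power of time. A polynomial number of steps therefore suffices to double the horizon. Second, there are at most $m^2$ critical time scales, and the range between two of them can be crossed in one step, however long it is and however many cones the exact solution visits there.

We also determine the limits of the approach. For irreducible models, exactly $m-1$ matrices are needed in the worst case to attain a long-term upper probability within a factor depending only on $m$ (Theorem~\ref{thm-few} and Proposition~\ref{prop-ex1}). Lower probabilities behave differently. Already with three states, a constant factor can require a number of matrices proportional to the logarithm of the ratio of the rates (Proposition~\ref{prop-ex2}).

Some of our tools are classical. The steps are the implicit Euler steps of Crandall and Liggett \cite{crandall}, and reading them as exponentially distributed horizons is the maturity randomization of \cite{carr,bouchard}. The growth bound is a nonlinear counterpart, with a larger exponent, of the steepest increase property of phase-type densities, conjectured by O'Cinneide \cite{ocinneide} and proved by Yao \cite{yao}. Theorem~\ref{thm-few} follows the idea of the Kreiss matrix theorem \cite{kreiss}, that resolvents control transient growth up to a factor depending on the dimension. Example~1 uses alternating perturbations of a birth and death chain, which Saloff-Coste and Z\'u\~niga \cite{saloff} used to exhibit instability.

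Section~\ref{s-model} introduces the model and Section~\ref{s-res} the steps of the method. The growth bound is proved in Section~\ref{s-growth}. We construct the time grid in Section~\ref{s-grid} and estimate the errors in Section~\ref{s-error}. Section~\ref{s-few} treats the least number of cones, and Section~\ref{s-ex} contains the algorithm and the two examples.

\section{Imprecise Markov chains in continuous time}\label{s-model}
\subsection{Rate matrices and normal cones}
Let $\states$ have $m\geqslant2$ states. A \emph{gamble} is a vector in $\RR^m$, and $1_x$ is the indicator of the state $x$. Inequalities, maxima and limits of gambles are componentwise. A rate matrix has non-negative off-diagonal entries and zero row sums. Throughout, $\qset=\times_x\qset_x$ is a set of rate matrices whose rows range independently over non-empty bounded polyhedra
\begin{equation}\label{eq-rows}
\qset_x=\{q\colon q1_\states=0,\ qf_i\geqslant l_{xi}\text{ for }i=1,\dots,N\}.
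\end{equation}
The upper rate operator is $\uQ g=\max_{Q\in\qset}Qg$. One extreme matrix $Q$ attains this maximum in all components. In the convention of \cite{skulj20}, this means that $-g$ lies in the normal cone of $Q$.

\subsection{Upper expectations}
For a gamble $f$, we write $h_t=\uT_tf$ for the solution of
\begin{equation}\label{eq-back}
\dot h_t=\uQ h_t,\qquad h_0=f.
\end{equation}
The operators $\uT_t$ form a semigroup. They are monotone and sublinear, and they commute with the addition of constants \cite{debock,krak}. Lower expectations are given by $-\uT_t(-f)$.

At a state where $u-w$ is largest we have
\begin{equation}\label{eq-max}
\uQ u-\uQ w\leqslant\uQ(u-w)\leqslant0.
\end{equation}
This gives the \emph{comparison principle}: if $\dot u_t\leqslant\uQ u_t$, $\dot w_t\geqslant\uQ w_t$ and $u_0\leqslant w_0$, then $u_t\leqslant w_t$ for all $t$. In particular, $e^{tQ}g\leqslant\uT_tg$ for $Q\in\qset$.

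The \emph{long-term upper expectation} is $\uT_\infty f=\lim_{t\to\infty}h_t$. The existence of this limit will follow from the proof of Theorem~\ref{thm-main}. For ergodic chains, characterized in \cite{debock}, it is a constant gamble.

Put $\Pi_Q=\lim_{t\to\infty}e^{tQ}$. A \emph{schedule of length $k$} is a product
\[
M=\Pi_{Q_k}e^{u_{k-1}Q_{k-1}}\cdots e^{u_1Q_1},\qquad Q_i\in\qset,\ u_i\geqslant0.
\]
It describes a chain that reaches equilibrium under $Q_k$ and then changes its rates $k-1$ times. The schedule is \emph{extreme} if all the $Q_i$ are extreme. By comparison, every schedule satisfies
\begin{equation}\label{eq-schedule}
Mh_t\leqslant\liminf_{v\to\infty}h_v\qquad(t\geqslant0).
\end{equation}

\section{Resolvent steps}\label{s-res}
\subsection{Resolvents as linear programming problems}
For $s>0$ let
\[
R^Q_s=(I-sQ)^{-1}=\int_0^\infty s^{-1}e^{-u/s}e^{uQ}\dd u,
\]
and let $R^Q_0=I$. These are stochastic matrices. The equation $g-s\uQ g=f$ has a unique solution $g=\uR_sf$. Indeed, for large $\Lambda$ it is the fixed point equation of the contraction $g\mapsto(f+s(\Lambda g+\uQ g))/(1+s\Lambda)$.

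Since $g-sQg\geqslant f$, we have $g\geqslant R_s^Qf$ for every $Q\in\qset$, with equality when $Qg=\uQ g$. Hence $\uR_sf=\max_QR_s^Qf$, and one extreme matrix attains the maximum. There are finitely many extreme matrices, so the same holds for
\[
\uR_\infty f:=\lim_{s\to\infty}\uR_sf=\max_{Q}\Pi_Qf.
\]
All these operators are monotone and sublinear.

Each of them is evaluated by one linear program. The gamble $\uR_sf$ is the least $g$ with $g-s\uQ g\geqslant f$. By duality in \eqref{eq-rows}, it minimizes $\sum_xg(x)$ subject to
\[
-g=\sum_{i=1}^N\alpha_{xi}f_i+\alpha_{x0}1_\states,\qquad
g(x)+s\sum_{i=1}^N\alpha_{xi}l_{xi}\geqslant f(x)\qquad(x\in\states),
\]
where $\alpha_{xi}\geqslant0$ for $i\geqslant1$. At the optimum, the first constraint is the normal cone decomposition used in \cite{skulj20}. Similarly, $\uR_\infty f$ is the least $g$ such that $\uQ g\leqslant0$ and $g\geqslant f+\uQ w$ for some $w$. After uniformization this is the linear program for multichain average rewards \cite[Sect.~9.3]{puterman}. Its constraints are dualized in the same way. Both programs have size polynomial in $m$ and $N$.

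\begin{lemma}\label{lem-mix}
Let $U=\uR_{s_k}\cdots\uR_{s_1}$ with finite $s_i$. Let $\Gamma=\xi_1+\dots+\xi_k$, where the $\xi_i$ are independent exponential variables with means $s_i$. Then $Uh_t\leqslant\EE h_{t+\Gamma}$. Moreover, $\uR_\infty Uh_t$ is an average of gambles $Mh_t$ over extreme schedules $M$ of length $k+1$.
\end{lemma}
\begin{proof}
Choose an extreme maximizer at each step. Then $Uh_t=\EE[e^{\xi_kQ_k}\cdots e^{\xi_1Q_1}h_t]$, and both claims follow. \qed
\end{proof}

\subsection{Excessive gambles}
A gamble $g\geqslant0$ is \emph{$s$-excessive} if $s\uQ g\leqslant g$. It is then $s'$-excessive for every $s'\leqslant s$. If $f\geqslant0$, then $\uR_sf$ is $s$-excessive. For an $S$-excessive $g$ and $0\leqslant s<S$ we have
\begin{equation}\label{eq-exc}
\uT_tg\leqslant e^{t/S}g,\qquad \uR_sg\leqslant(1-s/S)^{-1}g.
\end{equation}
The first bound follows by comparison, and the second from $g-sQg\geqslant(1-s/S)g$. The next lemma collects standard facts of potential theory.

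\begin{lemma}\label{lem-pot}
Fix $Q\in\qset$, write $R_s=R_s^Q$, and let $0\leqslant s<S$. For every state $x$:
\begin{enumerate}
\item[(i)] $g(x)R_s1_x\leqslant R_s(x,x)\,g$ for every $s$-excessive $g$; in particular $R_s(y,x)\leqslant R_s(x,x)$ for all $y$;
\item[(ii)] $R_S(x,x)\leqslant R_s(x,x)$;
\item[(iii)] $[R_Sg](x)\geqslant\left(\dfrac{R_S(x,x)}{R_s(x,x)}-\dfrac sS\right)g(x)$ for every $s$-excessive $g$.
\end{enumerate}
\end{lemma}
\begin{proof}
The case $s=0$ is immediate. Let $s>0$, let $X$ be the chain with rate matrix $Q$, and let $H$ be its hitting time of $x$. Then $R_s(y,x)=\EE_y[e^{-H/s}]R_s(x,x)$. The process $e^{-t/s}g(X_t)$ is a non-negative supermartingale, so $\EE_y[e^{-H/s}]g(x)\leqslant g(y)$. This proves (i).

We now use the resolvent identity $(S-s)R_sR_S=SR_S-sR_s$. By (i), $[R_sR_S](x,x)\leqslant R_S(x,x)$, which gives (ii). The identity also gives $[R_SR_s](x,x)\geqslant R_S(x,x)-(s/S)R_s(x,x)$. Applying $R_S$ to (i) and evaluating at $x$ then proves (iii). \qed
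\end{proof}

\section{Growth of non-negative solutions}\label{s-growth}
A solution of \eqref{eq-back} can decrease as fast as the rates allow. We show that its relative increase is limited by the number of states alone. From now on,
\[
C=12m^2.
\]

\begin{lemma}\label{lem-concave}
Let $g>0$ satisfy $\uQ g\leqslant rg$, and let $0<\theta\leqslant r$. Then $\uT_ug\leqslant(r/\theta)^{m-1}e^{\theta u}g$ for all $u\geqslant0$.
\end{lemma}
\begin{proof}
Let $y_1<\dots<y_p$ be the values of $g$, and put $y_0=0$ and $y_{p+1}=\infty$. Let $\psi$ be the concave function with $\psi(0)=0$ and slope $\sigma_i=(r/\theta)^{p-i}$ between $y_{i-1}$ and $y_i$. The gamble $w=\psi(g)$ satisfies $g\leqslant w\leqslant(r/\theta)^{m-1}g$.

Suppose that $g(x)=y_i$. By concavity, $w(z)-w(x)\leqslant\sigma_{i+1}(g(z)-g(x))$ for all $z$. Hence, for every $Q\in\qset$,
\[
[Qw](x)\leqslant\sigma_{i+1}[Qg](x)\leqslant\sigma_{i+1}ry_i=\theta\sigma_iy_i\leqslant\theta w(x).
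\]
By \eqref{eq-exc}, $\uT_ug\leqslant\uT_uw\leqslant e^{\theta u}w$. \qed
\end{proof}

\begin{theorem}\label{thm-growth}
If $f\geqslant0$ and $t>0$, then $\dot h_t\leqslant(C/t)h_t$. Thus $h_t$ is $(t/C)$-excessive, and
\begin{equation}\label{eq-growth}
h_v\leqslant(v/t)^Ch_t\qquad(v\geqslant t).
\end{equation}
\end{theorem}
\begin{proof}
By continuity we may assume that $f>0$. The functions $\ell_x(v)=\log h_v(x)$ are then bounded and have bounded continuous derivatives.

An inequality $h_{v+u}\leqslant ch_v$ is preserved by $\uT_t$. For each $u\geqslant0$, the quantity $\max_x(\ell_x(v+u)-\ell_x(v))$ is therefore non-increasing in $v$. So are
\[
r(v)=\max_x\dot\ell_x(v)\quad\text{and}\quad
B(v,\theta)=\max_{x,\ u\geqslant0}\big(\ell_x(v+u)-\ell_x(v)-\theta u\big)\qquad(\theta>0).
\]
The function $B$ is non-negative and Lipschitz in $v$.

Let $\theta<r(v)$. Then $B(v,\theta)>0$, so a maximizing pair $(x,u)$ has $u>0$. The function $v'\mapsto\ell_x(v+u)-\ell_x(v')-\theta(v+u-v')$ lies below $B(v',\theta)$ near $v$ and touches it at $v$. Wherever the derivative exists, it follows that $-\partial_vB=\dot\ell_x(v)-\theta$. This number is non-negative, so
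\begin{equation}\label{eq-decay}
-\partial_vB(v,\theta)\geqslant d_v(\theta):=\min\{\dot\ell_x(v)-\theta\colon \dot\ell_x(v)\geqslant\theta\}.
\end{equation}

Fix $r>0$ and consider the interval $I_r=\{v\colon r/2<r(v)\leqslant r\}$. For $v\in I_r$, the numbers $\dot\ell_x(v)$ cut $[r/4,r/2]$ into at most $m$ pieces. On each piece, $d_v$ is at least the distance to the right endpoint. Hence
\[
\int_{r/4}^{r/2}d_v(\theta)\dd\theta\geqslant\frac{(r/4)^2}{2m}.
\]
For the same $v$ and $\theta$, Lemma~\ref{lem-concave} gives $B(v,\theta)\leqslant(m-1)\log4$. Integrating \eqref{eq-decay} over $v$ and $\theta$ yields
\[
|I_r|\leqslant\frac{8m(m-1)\log4}{r}\leqslant\frac Cr.
\]
If $r(t)>\rho>0$, then $[0,t]$ is covered by $I_{2\rho},I_{4\rho},I_{8\rho},\dots$, and so $t\leqslant C/\rho$. Thus $r(t)\leqslant C/t$. \qed
\end{proof}

\section{Construction of the time grid}\label{s-grid}
Fix $0<\delta\leqslant1/48$ and put
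\[
\eta=\frac\delta m,\quad \gamma=\frac{\delta}{4C},\quad W=\frac{4m^2}{\delta^2},\quad L=\frac{CW}{\delta^2},\quad n=\left\lceil\frac{3}{\gamma^2}\log\frac4\delta\right\rceil .
\]

\subsection{Critical times}
For each state $x$ we ask how long the chain can keep spending a fraction $\eta$ of its time at $x$. For a row vector $\nu\geqslant0$ write $|\nu|=\sum_y\nu(y)$, and let
\begin{equation}\label{eq-lp}
\tau_x=\sup\{\nu(x)/\eta\colon\ \nu\geqslant0,\ Q\in\qset,\ \nu Q+1_x^{\top}\geqslant0,\ \nu(x)\geqslant\eta|\nu|\}.
\end{equation}
This is a linear program in the variables $\nu(y)$ and $\nu(y)Q(y,z)$. Let $Q^x$ be the matrix of an optimal solution. If $\tau_x=\infty$, we take it from an improving ray instead, for which $\nu Q^x\geqslant0$ and $\nu(x)\geqslant\eta|\nu|>0$. Rows with $\nu(y)=0$ are chosen arbitrarily.

\begin{lemma}\label{lem-critical}
We have $\tau_x>0$. If $s>\tau_x$, then $R^Q_s(x,x)<\eta$ for all $Q\in\qset$. If $s\leqslant\tau_x$, then $R^{Q^x}_s(x,x)\geqslant\eta/2$.
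\end{lemma}
\begin{proof}
If $R_s^Q(x,x)\geqslant\eta$, then $\nu=sR_s^Q(x,\cdot)$ is feasible in \eqref{eq-lp}, and so $\tau_x\geqslant s$. This proves the second claim. It also proves the first, because $R_s^Q(x,x)\to1$ as $s\to0$.

For the last claim, let $R_s=R_s^{Q^x}$ and suppose first that $\tau_x<\infty$. Multiply $\nu Q^x+1_x^\top\geqslant0$ by $sR_s1_x$ and use $sQ^xR_s=R_s-I$. By Lemma~\ref{lem-pot}(i),
\[
\nu(x)\leqslant\nu R_s1_x+sR_s(x,x)\leqslant(|\nu|+s)R_s(x,x).
\]
Here $\nu(x)=\eta\tau_x$ and $|\nu|+s\leqslant2\tau_x$. If $\tau_x=\infty$, the same calculation for the ray gives $\nu(x)\leqslant|\nu|R_s(x,x)$. \qed
\end{proof}

The \emph{critical times} are the finite numbers $\tau_x$ and the numbers $1/|\lambda|$, where $\lambda$ is a non-zero eigenvalue of some $Q^x$. There are at most $m^2$ of them. We add to them the horizon $T>0$. For the long-term problem $T$ is arbitrary, say $T=1$.

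\subsection{Active intervals and gaps}
An interval $[2^iT,2^{i+1}T]$ with $i\in\mathbb Z$ is \emph{active} if it meets $(c/L,cL)$ for a critical time $c$. The rest of the time axis consists of maximal intervals, whose closures we call \emph{gaps}. For a gap $[a,b]$ we have $b\geqslant2a$, and
\begin{equation}\label{eq-gap}
\text{every critical time is at most $a/L$ or at least $bL$.}
\end{equation}
The endpoints of the active intervals and gaps form a grid $0=t_0<t_1<\dots<t_J=\infty$. It contains $T$, and $J=O(m^2\log(m/\delta))$. To the $j$-th interval we assign the operator
\begin{equation}\label{eq-steps}
P_j=\begin{cases}
\big(\uR_{(1-\gamma)t/n}\big)^n&\text{for an active interval }[t,2t],\\
\uR_{b/\delta}&\text{for a gap }[a,b].
\end{cases}
\end{equation}
In particular, $P_J=\uR_\infty$.

Given $0<\varepsilon\leqslant1/2$, we take $\delta=\varepsilon/(c_0m^2\log(m/\varepsilon))$. The absolute constant $c_0$ is chosen so large that $\delta\leqslant1/48$, $7\delta J\leqslant\varepsilon$ and $10m\delta\leqslant\varepsilon$. The total number of resolvent steps is at most
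\begin{equation}\label{eq-count}
nJ=O\big(m^{10}\varepsilon^{-2}\log^4(m/\varepsilon)\big).
\end{equation}

\section{Error estimation}\label{s-error}
Throughout this section $f\geqslant0$.

\subsection{Active intervals}
\begin{lemma}\label{lem-random}
Let $0<t\leqslant v$, and let $\Gamma$ be the sum of $k\geqslant1$ independent exponential variables with mean $s$. Then
\[
(\uR_s)^kh_t\geqslant\EE\left[\Big(\frac{t}{v-\Gamma}\Big)^C;\ \Gamma\leqslant v-t\right]h_v.
\]
\end{lemma}
\begin{proof}
Suppose that $g\geqslant w(v)h_v$ for all $v\geqslant0$, where $w$ is bounded, measurable and non-negative. Put $\tilde w(v)=\int_0^vs^{-1}e^{-u/s}w(v-u)\dd u$. We claim that $G=\uR_sg$ satisfies $G\geqslant\tilde w(v)h_v$ for all $v$.

The gamble $z_v=\tilde w(v)h_v$ starts at $z_0=0$ and satisfies $\dot z_v\leqslant\uQ z_v+(g-z_v)/s$ almost everywhere. Also $0=\uQ G+(g-G)/s$. By \eqref{eq-max}, the function $D(v)=\max_x(z_v-G)(x)$ satisfies $\dot D\leqslant-D/s$ almost everywhere. Since $D(0)\leqslant0$, the claim follows.

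By \eqref{eq-growth}, the assumption holds for $g=h_t$, with $w(v)=(t/v)^C$ for $v\geqslant t$ and $w(v)=0$ otherwise. Apply the claim $k$ times. \qed
\end{proof}

\begin{proposition}\label{prop-active}
For every $t>0$ we have $\big(\uR_{(1-\gamma)t/n}\big)^nh_t\geqslant(1-\delta)h_{2t}$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem-random} with $v=2t$. The mean of $\Gamma$ is $(1-\gamma)t$. By Chernoff's bound, $(1-2\gamma)t\leqslant\Gamma\leqslant t$ with probability at least $1-2e^{-n\gamma^2/3}\geqslant1-\delta/2$. On this event the integrand is at least $(1+2\gamma)^{-C}\geqslant1-\delta/2$. \qed
\end{proof}

\subsection{Gaps}
In a gap the states are of two kinds. The chain can keep returning quickly to a state of the first kind throughout the gap, so the time at which it first gets there hardly matters. A state of the second kind is occupied too rarely to contribute much.

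\begin{proposition}\label{prop-gap}
Let $0<b<\infty$ and $0\leqslant a\leqslant b/2$ satisfy \eqref{eq-gap}, and put $b'=b-\delta a/C$. Then
\[
\uR_{b/\delta}h_a\geqslant(1-5\delta)h_b-\delta h_{b'}.
\]
\end{proposition}
\begin{proof}
Put $s=\delta^2a/C$, $S=b/\delta$ and $G=\uR_Sh_a$. Then $s/S\leqslant\delta/2$, and every critical time is at most $s/W$ or at least $SW$. The gamble $h_a$ is $s$-excessive by Theorem~\ref{thm-growth}; for $a=0$ this is trivial. Each state satisfies either $\tau_x\geqslant S$ or $\tau_x<s$.

Suppose that $\tau_x\geqslant S$, and write $R$ for the resolvents of $Q^x$. The eigenvalues $\lambda$ of $Q^x$ have non-positive real parts. Hence $|1-s\lambda|\geqslant\max\{1,s|\lambda|\}$, and likewise for $S$. Consequently
\[
\left|\frac1{1-s\lambda}-\frac1{1-S\lambda}\right|\leqslant\min\Big\{S|\lambda|,\frac1{s|\lambda|}\Big\}\leqslant\frac1W.
\]
All diagonal entries of $R_s-R_S$ are non-negative by Lemma~\ref{lem-pot}(ii). Therefore
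\[
R_s(x,x)-R_S(x,x)\leqslant\operatorname{tr}(R_s-R_S)\leqslant m/W.
\]
Lemma~\ref{lem-critical} gives $R_s(x,x)\geqslant\eta/2$, so $R_S(x,x)/R_s(x,x)\geqslant1-\delta/2$. By Lemma~\ref{lem-pot}(iii), $G(x)\geqslant(1-\delta)h_a(x)$. We have shown that
\begin{equation}\label{eq-split}
h_a\leqslant\frac{G}{1-\delta}+\sum_{x\colon\tau_x<s}h_a(x)1_x.
\end{equation}

Now suppose that $\tau_x<s$. Lemmas~\ref{lem-pot}(i) and~\ref{lem-critical} give $h_a(x)\uR_s1_x\leqslant\eta h_a$. Apply $\uR_s$ to \eqref{eq-split}, and use sublinearity and \eqref{eq-exc}. Since $m\eta=\delta$, we obtain
\begin{equation}\label{eq-smooth}
\uR_sh_a\leqslant(1-\delta)^{-2}G+\delta h_a.
\end{equation}

Let $v=a+s/\delta=a(1+\delta/C)$. Lemma~\ref{lem-random} with $k=1$ gives
\[
\uR_sh_a\geqslant e^{-\delta}(1-e^{-1/\delta})h_v\geqslant(1-\delta)^2h_v,
\]
and this is again trivial for $a=0$. Insert it into \eqref{eq-smooth} and apply $\uT_{b-v}$. By \eqref{eq-exc}, $\uT_{b-v}G\leqslant e^\delta G\leqslant G/(1-\delta)$. Hence
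\[
(1-\delta)^2h_b\leqslant(1-\delta)^{-3}G+\delta h_{b'},
\]
which implies the claim. \qed
\end{proof}

\subsection{The total error}
The finite horizon requires one more estimate.

\begin{lemma}\label{lem-left}
Let $h^*=\max_{0\leqslant t\leqslant T}h_t$. For $0\leqslant t\leqslant T$ we have
\[
h_t\leqslant h_T+11mC\,\frac{T-t}{T}\,h^*.
\]
\end{lemma}
\begin{proof}
Put $w=T/C$. The claim is trivial for $t\leqslant T-w$. Let $t\in[T-w,T]$ and $v\in I:=[T-2w,T-w]$. Fix $x$ and put $p(y)=\max_{u\leqslant2w}[\uT_u1_y](x)$. Applying $|\uT_ug-\uT_ug'|\leqslant\uT_u|g-g'|$ to difference quotients gives
\begin{equation}\label{eq-derivative}
|\dot h_t(x)|\leqslant\big[\uT_{t-v}|\dot h_v|\big](x)\leqslant\sum_yp(y)|\dot h_v(y)|.
\end{equation}
By \eqref{eq-growth}, $p(y)h_v(y)\leqslant\max_{u\leqslant2w}h_{v+u}(x)\leqslant e\,h^*(x)$. By Theorem~\ref{thm-growth}, the positive part of $\dot h_v(y)$ has integral at most $\frac32\max_Ih_v(y)$ over $I$. Hence $\int_I|\dot h_v(y)|\dd v\leqslant4\max_Ih_v(y)$. Averaging \eqref{eq-derivative} over $I$ gives $|\dot h_t(x)|\leqslant4em\,h^*(x)/w$, and $4e<11$. \qed
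\end{proof}

\begin{theorem}\label{thm-main}
Let $\qset$ be a polytope of rate matrices with separately specified rows on $m$ states, and let $0<\varepsilon\leqslant1/2$. The operators \eqref{eq-steps} consist of $O(m^{10}\varepsilon^{-2}\log^4(m/\varepsilon))$ resolvent steps in total. For every gamble $f\geqslant0$ the following hold.
\begin{enumerate}
\item[(i)] The limit $\uT_\infty f$ exists, and
\[
(1-\varepsilon)\uT_\infty f\leqslant P_J\cdots P_1f\leqslant\uT_\infty f.
\]
For each state $x$, some extreme schedule $M$ of length at most \eqref{eq-count} satisfies $[Mf](x)\geqslant(1-\varepsilon)[\uT_\infty f](x)$.
\item[(ii)] If $T=t_p$, then
\[
\big|P_p\cdots P_1f-\uT_Tf\big|\leqslant\varepsilon\max_{0\leqslant t\leqslant T}\uT_tf.
\]
If $f$ is the indicator of a set that no $Q\in\qset$ can leave, the right-hand side equals $\varepsilon\uT_Tf$.
\end{enumerate}
\end{theorem}
\begin{proof}
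For $j<J$, Propositions~\ref{prop-active} and~\ref{prop-gap} give
\[
h_{t_j}\leqslant P_jh_{t_{j-1}}+e_j,\qquad e_j=5\delta h_{t_j}+\delta h_{t_j'},
\]
for some $t_j'\leqslant t_j$. By monotonicity and sublinearity,
\begin{equation}\label{eq-tele}
h_{t_i}\leqslant P_i\cdots P_1f+\sum_{j\leqslant i}P_i\cdots P_{j+1}e_j\qquad(i<J).
\end{equation}

(i) Put $H=\limsup_{t\to\infty}h_t$, $\hat h=P_J\cdots P_1f$ and $a=t_{J-1}$. Proposition~\ref{prop-gap} applies to every finite $b\geqslant2a$. Letting $b\to\infty$ gives $\uR_\infty h_a\geqslant(1-6\delta)H$.

Now apply $\uR_\infty$ to \eqref{eq-tele} with $i=J-1$. By Lemma~\ref{lem-mix} and \eqref{eq-schedule}, each error term contributes at most $6\delta H$, and $\hat h\leqslant\liminf_th_t$. Therefore
\[
(1-6\delta J)\limsup_{t\to\infty}h_t\leqslant\hat h\leqslant\liminf_{t\to\infty}h_t.
\]
Since $6\delta J\leqslant\varepsilon$ and $\varepsilon$ is arbitrary, the limit exists and the stated bounds hold. By Lemma~\ref{lem-mix}, $\hat h(x)$ is an average of values $[Mf](x)$ over extreme schedules. One of these values is at least the average.

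(ii) Put $\hat h=P_p\cdots P_1f$. Let $\Gamma_j$ be the random duration that Lemma~\ref{lem-mix} assigns to $P_p\cdots P_{j+1}$, and let $s_i$ be the step lengths used on $[0,T]$.

The gaps in $[0,T]$ end at distinct dyadic multiples of $T$, none exceeding $T/L$. Since $1/(L\delta)\leqslant\gamma^2$, their steps are each at most $\gamma^2T$ and sum to at most $\gamma T$. The steps in active intervals are also at most $\gamma^2T$. It follows that
\[
(1-2\gamma)T\leqslant\EE\Gamma_0\leqslant T,\qquad t_j+\EE\Gamma_j\leqslant(1+\gamma)T,\qquad\sum_is_i^2\leqslant\gamma^2T^2.
\]
An exponential variable $\xi$ with mean $s$ satisfies $\EE e^{\kappa(\xi-s)}\leqslant e^{\kappa^2s^2}$ whenever $0\leqslant\kappa s\leqslant1/2$. Take $\kappa=1/(\gamma T)$ and $Z_j=(t_j+\Gamma_j-T)^+$. Then $\EE e^{\kappa Z_j}\leqslant1+e^2$, and Jensen's inequality gives
\begin{equation}\label{eq-moment}
\EE e^{CZ_j/T}\leqslant(1+e^2)^{\delta/4}\leqslant1+\delta.
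\end{equation}

By \eqref{eq-growth}, $h_t\leqslant e^{C(t-T)^+/T}h^*$ for all $t\geqslant0$. Lemma~\ref{lem-mix} and \eqref{eq-moment} thus bound each error term in \eqref{eq-tele}, with $i=p$, by $6\delta(1+\delta)h^*$. Hence $h_T\leqslant\hat h+7\delta Jh^*$.

In the other direction, the bounds on the mean and variance of $\Gamma_0$ give $\EE(T-\Gamma_0)^+\leqslant3\gamma T$. Use \eqref{eq-growth} when $\Gamma_0\geqslant T$ and Lemma~\ref{lem-left} otherwise. Then
\[
\hat h\leqslant\EE h_{\Gamma_0}\leqslant(1+\delta)h_T+33mC\gamma\,h^*\leqslant h_T+10m\delta\,h^*.
\]
Both errors are at most $\varepsilon h^*$. Finally, the indicator of a set that cannot be left satisfies $\uQ f\geqslant0$. By comparison, $h_t$ is then non-decreasing, so $h^*=h_T$. \qed
\end{proof}

\begin{remark}
For an arbitrary gamble $f$, apply the theorem to $f-\min f$ and to $\max f-f$. This gives both the upper and the lower expectation, at any horizon, with absolute error $\varepsilon(\max f-\min f)$.
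\end{remark}

\section{The least number of normal cones}\label{s-few}
Far fewer matrices suffice if we allow a factor that depends on $m$. In this section every $Q\in\qset$ is irreducible, with stationary distribution $\pi_Q$. For a schedule $M$, the gamble $Mg$ is then constant. Let $E_k(g)$ be the supremum of this constant over extreme schedules of length $k$. Fix a state $x_0$ and put $E_\infty(g)=[\uT_\infty g](x_0)$.

These functionals are monotone and sublinear, and they increase with $k$. Moreover, $\uR_\infty g=E_1(g)$, and $E_k(\uR_sg)\leqslant E_{k+1}(g)$ because a resolvent is an average of exponentials.

\begin{lemma}\label{lem-euler}
For every gamble $g$ and every $s\geqslant0$ we have $E_\infty(g)\leqslant E_\infty(g+s\uQ g)$.
\end{lemma}
\begin{proof}
The right-hand side is convex in $s$. Its right derivative at $0$ vanishes, because $E_\infty$ is Lipschitz, $E_\infty(\uT_sg)=E_\infty(g)$ and $\uT_sg=g+s\uQ g+o(s)$. \qed
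\end{proof}

\begin{theorem}\label{thm-few}
If every $Q\in\qset$ is irreducible, then for every $f\geqslant0$,
\[
E_{m-1}(f)\leqslant E_\infty(f)\leqslant(5m)^mE_{m-1}(f).
\]
\end{theorem}
\begin{proof}
The first inequality is \eqref{eq-schedule}. For $c\geqslant1$, call a set $A$ \emph{$(k,c)$-good} if $E_\infty(g)\leqslant cE_k(g)$ for every $g\geqslant0$ that vanishes outside $A$. We show that a $(k,c)$-good set $A\neq\states$ can be extended by one state to a $(k+1,5mc)$-good set. By sublinearity, it suffices to find $z\notin A$ with
\begin{equation}\label{eq-new}
E_\infty(1_z)\leqslant4mc\,E_{k+1}(1_z).
\end{equation}

Let $w=\sum_{z\notin A}1_z/E_{k+1}(1_z)$, so that $E_{k+1}(w)\leqslant m$. The function
\[
\phi(s)=\max_{z\notin A}\frac{[\uR_sw](z)}{w(z)}
\]
is continuous, and $\phi(0)=1$. If $\phi$ stays above $1/2$, then letting $s\to\infty$ gives a state $z\notin A$ with $w(z)\leqslant2E_1(w)\leqslant2m$. This implies \eqref{eq-new}, since $E_\infty(1_z)\leqslant1$.

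Otherwise choose $s$ with $\phi(s)=1/2$, let $z$ attain the maximum, and put $g=\uR_sw$. Then $g+s\uQ g=2g-w\leqslant2g1_A$. By Lemma~\ref{lem-euler},
\begin{equation}\label{eq-chain}
\tfrac12w(z)E_\infty(1_z)\leqslant E_\infty(g)\leqslant2E_\infty(g1_A)\leqslant2cE_k(g)\leqslant2cE_{k+1}(w)\leqslant2mc.
\end{equation}
This is \eqref{eq-new}.

To start the induction, we find a $(1,5m^2)$-good set with two elements. If two states satisfy $E_1(1_y)\geqslant1/m$, they form a $(1,m)$-good set. Otherwise a single state $y$ satisfies $\pi_Q(y)\geqslant1/m$ for all extreme $Q$, and $A=\{y\}$ is $(1,m)$-good. Repeat the extension step with $E_1$ in place of $E_{k+1}$. If $Q$ is an extreme matrix attaining $g=\uR_sw$, the second half of \eqref{eq-chain} is replaced by
\[
E_\infty(g1_A)\leqslant g(y)\leqslant m\,\pi_Qg=m\,\pi_Qw\leqslant mE_1(w)\leqslant m^2.
\]
This gives the required pair. After $m-2$ further extensions, $\states$ is $(m-1,m(5m)^{m-1})$-good. \qed
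\end{proof}

\section{Algorithm and examples}\label{s-ex}
\subsection{The algorithm}
The inputs are the constraints \eqref{eq-rows}, a gamble $f\geqslant0$, a tolerance $\varepsilon$ and, for the finite problem, a horizon $T$.
\begin{enumerate}
\item Solve \eqref{eq-lp} for each state, and find the eigenvalues of the matrices $Q^x$.
\item Form the active intervals and the gaps.
\item Starting from $f$, apply the steps \eqref{eq-steps} in order. Each is one linear program.
\item Stop at $T$ for the finite problem, or after $\uR_\infty$ for the long-term problem.
\end{enumerate}
In the long-term case the output $\hat h$ gives the enclosure $\hat h\leqslant\uT_\infty f\leqslant\hat h/(1-\varepsilon)$. The first two stages can be reused for every gamble.

\subsection{Examples}
\subsubsection{Example 1}
The number $m-1$ in Theorem~\ref{thm-few} cannot be lowered, even if only one rate is imprecise and non-extreme matrices are allowed.

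\begin{proposition}\label{prop-ex1}
For all $m\geqslant3$ and $K>1$ there is a segment $\qset$ of irreducible rate matrices on $\{1,\dots,m\}$, with separately specified rows, such that the long-term upper probability of state $1$ is at least $K/2$ times its probability under any schedule of length $m-2$.
\end{proposition}
\begin{proof}
Arrange the states on a path in the order $\dots,5,3,1,2,4,6,\dots$. Its edges are $e_2=\{1,2\}$ and $e_j=\{j-2,j\}$ for $3\leqslant j\leqslant m$. For a small $\zeta>0$, let the rate from $x$ across $e_j$ be $\zeta^{x+j}$. Multiply the rate from $1$ to $2$ by an imprecise factor $\kappa\in[1/K,K]$.

Let $\pi$ be the distribution with $\pi(x)$ proportional to $\zeta^{-x}$. For fixed $\kappa$ the chain is reversible with respect to $\pi u$, where $u$ equals $\kappa$ on even states and $1$ on odd states. If $p_t$ is its distribution and $\rho_t=p_t/\pi$, then reversibility gives
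\begin{equation}\label{eq-rev}
\rho_t/u=e^{tQ}(\rho_0/u).
\end{equation}
Thus each matrix multiplies $\max\rho$ by at most $K$. A stationary distribution has $\max\rho\leqslant K$. Every schedule of length $m-2$ therefore ends with $\rho(1)\leqslant K^{m-2}$.

Now use phases $j=m,m-1,\dots,2$, in this order. In phase $j$ choose $\kappa$ so that $u(j-1)=Ku(j)$. Phase $m$ is stationary, and it gives $\rho(m-1)\to K$ as $\zeta\to0$. Each phase $j<m$ lasts for time $t=\zeta^{-2j}$. We claim that $e^{tQ}(j-1,j)\to1$. The constants below may depend on $m$ and $K$.

Consider first the chain restricted to the subpath $\{1,\dots,j\}$, started at $j-1$. The expected time to cross an edge towards $j$ is the stationary mass behind the edge divided by the stationary flow across it. The hitting time of $j$ therefore has mean $O(\zeta^{1-2j})=O(\zeta t)$. Afterwards, by reversibility, the probability of being at $j$ is at least its stationary value $1-O(\zeta)$. So the restricted chain is at $j$ at time $t$ with probability $1-O(\zeta)$, and it spends expected time $O(\zeta t)$ elsewhere.

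The full chain leaves the subpath at rate $1/t$ from $j-1$, and at rate at most $\zeta^2/t$ from $j$. It thus leaves before time $t$ with probability $O(\zeta)$, which proves the claim.

By \eqref{eq-rev}, the value of $\rho(j-1)$ after phase $j$ is at least $K-o(1)$ times the value of $\rho(j)$ before it. The schedule ends with $\rho(1)\geqslant K^{m-1}-o(1)$, and \eqref{eq-schedule} completes the proof. \qed
\end{proof}

\subsubsection{Example 2}
Conjugacy preserves absolute errors but not relative ones, and for lower probabilities a rate-independent number of matrices is not enough.

Let $d\geqslant1$ and $\Lambda=2^d$. There are three states $0,1,2$. The rates from $0$ to $1$ and from $2$ to $0$ equal $1$. From state $1$ the chain moves to $0$ at rate $\kappa$ and to $2$ at rate $q$, where
\[
(\kappa,q)\in\operatorname{conv}\{(2^j,4^j/\Lambda)\colon j=0,\dots,d\}.
\]
State $1$ can be read as a repair state, in which faster repair is more likely to cause a second fault. All the matrices are irreducible.

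\begin{proposition}\label{prop-ex2}
For every $K\geqslant1$ there is $c_K>0$ such that the following holds for all large $d$. If a schedule gives the event $\{1,2\}$ at most $K$ times its long-term lower probability, then its length is at least $c_Kd$.
\end{proposition}
\begin{proof}
On the polytope we have $1\leqslant\kappa\leqslant\Lambda$ and $\kappa^2/\Lambda\leqslant q\leqslant\kappa$. Let $p_0,p_1,p_2$ be the state probabilities along a schedule, with the stationary phase extended to all earlier times. Since $\dot p_0\geqslant1-2p_0$, we always have $p_0\geqslant1/2$. Hence
\begin{equation}\label{eq-three}
\tfrac12-2\kappa p_1\leqslant\dot p_1\leqslant1-\kappa p_1,\qquad\dot p_2=qp_1-p_2.
\end{equation}

First start in equilibrium for $j=0$, and then use the $j$-th extreme point for time $2\cdot2^{-j}$, for $j=1,\dots,d$. By induction from \eqref{eq-three}, $p_1\leqslant4\cdot2^{-j}$ during phase $j$ and $p_1\leqslant2\cdot2^{-j}$ at its end. Initially $p_2\leqslant1/\Lambda$, and each phase adds at most $8/\Lambda$. The long-term lower probability is therefore at most $(8d+3)/\Lambda\leqslant11d/\Lambda$.

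Now take any schedule of length $k$, and write $\beta/\Lambda$ for its final value of $p_1+p_2$. By \eqref{eq-three}, $p_1\geqslant1/(4\Lambda)$, so $\beta\geqslant1/4$. Let $I$ be the last unit of time. The equation for $p_2$ gives
\begin{equation}\label{eq-budget}
\int_I\kappa^2p_1\dd t\leqslant3\beta.
\end{equation}
Let $p^*=\max_Ip_1$. By \eqref{eq-three}, $2\int_I\kappa p_1\dd t\geqslant1/2-p^*$. By Cauchy--Schwarz, $(\int_I\kappa p_1\dd t)^2\leqslant3\beta p^*$. If $p^*\leqslant1/4$, these bounds give $p^*\geqslant1/(192\beta)$. This also holds if $p^*>1/4$.

Suppose that $p_1$ falls from $a$ to $a'<a$ on an interval of constant rates. Then \eqref{eq-three} forces $\kappa\geqslant1/(4a')$ and $2\kappa\int p_1\dd t\geqslant a-a'$. The interval thus contributes at least $(a/a'-1)/8$ to \eqref{eq-budget}. Within $I$, the probability $p_1$ passes from $p^*$ to at most $\beta/\Lambda$ over at most $k$ intervals of constant rates. The inequality of arithmetic and geometric means gives
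\[
2^d\leqslant192\,\beta^2\,(1+24\beta/k)^k.
\]
If $\beta\leqslant11Kd$, then $\alpha=k/d$ satisfies $\alpha\log(1+264K/\alpha)\geqslant\log2-o(1)$ as $d\to\infty$. Hence $\alpha$ is bounded away from zero. \qed
\end{proof}

\section{Concluding remarks}
For polytopes with separately specified rows, the number of normal cones needed to find a long-term upper probability to a given relative accuracy is bounded in terms of the number of states alone. This answers the question about long-term distributions raised in \cite{skulj20}, in a form that remains informative for rare failures. For lower probabilities the same method gives absolute accuracy, and Example~2 shows that no schedule of rate-independent length can give relative accuracy.

We have counted linear programs, not bit operations. Each of our programs couples all rows, so it is larger than the row programs of \cite{skulj20}. The bound \eqref{eq-count} is too conservative for direct use, and we have not tested the method numerically. Most of its steps come from the uniform subdivision of the active intervals. A practical version could use the adaptive matrix exponential method of \cite{skulj20} on those intervals and keep the single step across each gap. The best possible exponents of $m$ and $\varepsilon$ remain open.

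\end{document}
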